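# The price of strict feasibility in separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, how many evaluations are needed to minimize a separable convex function of $n$ variables when every evaluation must take place at a point that strictly satisfies a given system of convex inequalities. The constraints are known, the feasible set is bounded, and the objective is Lipschitz continuous. Only evaluations of the objective are counted.

We give a barrier method that reaches accuracy $\varepsilon$ with $O(n^{1/3}\log^4(n/\varepsilon))$ gradient evaluations, all at strictly feasible points. It needs neither smoothness nor self-concordance, and the bound does not depend on the number of constraints. The classical bounds grow like $n$ for cutting planes and like $\sqrt n$ for interior-point methods. The work between evaluations is not polynomial in general.

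The exponent $1/3$ is optimal. On suitable polytopes, every feasible method, even a randomized one using derivatives of all orders, needs $\Omega(n^{1/3}/\log^2 n)$ evaluations for accuracy $1/n$. When evaluations at infeasible points are allowed, $O(\log^2(n/\varepsilon))$ suffice.

## 1 Introduction

Interior-point methods treat inequality constraints in two ways. The infeasible methods of El-Bakry et al. [8] and Yamashita and Yabe [24] introduce slacks and enforce only simple bounds along the way. Feasible methods, such as those in [2] and [21], evaluate the objective only where the inequalities hold strictly.

Silva, Soares, and Vicente [20] compared the two approaches for the primal-dual Newton iteration. Under the classical assumptions, they proved that the feasible variant is locally q-quadratic when the binding constraints are concave or an angle condition holds. Their experiments on small problems suggested that feasibility is affordable in iterations and evaluations. They also proposed imposing strictly just those inequalities that delimit where the functions can be evaluated. This raises a question that local analysis cannot answer: how many evaluations does feasibility itself cost, if the best feasible method is compared with the best infeasible one?

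Several global bounds are known for feasible methods on convex problems. The center-of-gravity method needs $O(n\log(1/\varepsilon))$ evaluations [17]. Path-following methods need $O(\sqrt\nu\log(\nu/\varepsilon))$ under self-concordance [18], where the barrier parameter $\nu$ is at least $n$ already for a box; see [7] for recent refinements. Separable objectives with suitably bounded third derivatives are a standard application [5, 15]. Without self-concordance, the bounds for log-barrier methods in [11] are polynomial in $1/\varepsilon$; see also [10].

Separability helps when each term can be evaluated at a point of its own. Hochbaum and Shanthikumar [12] exploit this through piecewise linear models. Dong et al. [6], in the work closest to ours, minimize a sum of low-dimensional nonsmooth convex terms with a nearly linear total number of calls to individual terms. The arguments of those calls need not be the components of any feasible point. Such calls are unavailable when, for instance, the marginal costs in a network can be observed only by running an admissible flow.

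We answer the question for separable convex objectives and known convex constraints, normalized as in Sect. 2.

* A feasible method needs only $O(n^{1/3}\log^4(n/\varepsilon))$ gradient evaluations (Theorem 3.1). To our knowledge this is the first bound for this class that is polylogarithmic in $1/\varepsilon$ and grows more slowly than $\sqrt n$.
* Every feasible method needs $\Omega(n^{1/3}/\log^2n)$ evaluations in the worst case when $\varepsilon\le 1/n$ (Theorem 5.2). With at most $2n$ linear inequalities and $\varepsilon=1/4$, it still needs $\Omega(n^{1/4}/\log n)$ (Theorem 5.3).
* A method whose evaluation points respect only the simple bounds needs $O(\log^2(n/\varepsilon))$ evaluations (Theorem 5.1).

The main new tool is a logarithmic barrier defined on probability distributions over the feasible set. It rewards distributions whose coordinates have wide tails. Sampling from such a distribution produces a few feasible points that explore all terms of the objective at once.

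Several ingredients are borrowed. The tails are measured by the quantile loss of [13], or equivalently by the conditional value-at-risk [19]. Repeatedly minimizing a model that is accurate up to a constant dilation is the iterative refinement of [1]. Charging each unproductive step to a doubling is in the spirit of [3, 4]. The lower bounds use sequentially hidden information, as in [16], and a device suggested by proofs of sequential work [14]. The exponent $1/3$ also occurs in [3, 22, 23], where it counts the linear systems solved by particular algorithms rather than evaluations of an unknown function.

Section 2 describes the feasible method and Sect. 3 bounds its number of evaluations. Section 4 treats problems in which only some inequalities are imposed strictly. The comparison with infeasible methods, including the lower bounds, is made in Sect. 5. Section 6 discusses the limitations of the results.

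## 2 The feasible barrier method

We consider the problem

$$
\min\ f(x)=\sum_{j=1}^n f_j(x_j)\qquad\text{s.t.}\quad g(x)\le 0, \tag{1}
$$

where $g:\mathbb R^n\to\mathbb R^{m_g}$ and $n\ge4$, under the following assumptions.

**(A1)** The components of $g$ are convex, the set $\Omega=\{x:g(x)\le0\}$ is contained in $[0,1]^n$, and $g(x)<0$ for some $x$.

**(A2)** Each $f_j$ is convex on $[0,1]$, with slopes in $[-1,1]$.

A bounded feasible set and a Lipschitz objective can be brought to this form by scaling. The scale factors then enter our upper bounds only inside logarithms.

A method knows $g$ and learns about $f$ through evaluations. An *evaluation* at $x$ returns $\nabla f(x)$. If $f$ is not differentiable at $x$, this symbol denotes any subgradient with components in $[-1,1]$. The method is *feasible* if $g(x)<0$ at every evaluation. Given $\varepsilon\in(0,1)$, it must return an *$\varepsilon$-solution*, that is, a point $x\in\Omega$ with $f(x)\le\min_\Omega f+\varepsilon$.

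By A1, the strictly feasible points are dense in the compact set $\Omega$. We fix a finite set $V$ of such points so that every point of $\Omega$ is within $\ell_1$-distance $\varepsilon/2$ of $P=\operatorname{conv}V$. All points of $P$ are strictly feasible, and

$$
f_*\stackrel{\rm def}{=}\min_Pf\le\min_\Omega f+\varepsilon/2. \tag{2}
$$

Let $\Pi$ be the simplex of probability vectors on $V$. The mean of $\pi\in\Pi$ is $\bar\pi=\sum_v\pi_vv\in P$. The method uses the parameters

$$
T=\max\{25,\lceil n^{1/3}\rceil\},\qquad \Lambda=\lceil\log_2(64n/\varepsilon)\rceil,\qquad \delta=2^{-\Lambda}.
$$

Note that $T\le 8n$.

We treat the two directions of each coordinate separately. Let $J=\{\pm1,\dots,\pm n\}$, let $e_1,\dots,e_n$ be the coordinate vectors, and put $e_{-j}=-e_j$. We write $x_j=e_j^\top x$ for every $j\in J$, and $t_+=\max\{t,0\}$.

*The barrier.* For $\pi\in\mathbb R^V_+$ and $j\in J$, define

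$$
r_j(\pi)=\min_{\theta\in\mathbb R}\sum_{v\in V}\pi_v\big[T(v_j-\theta)_++(\theta-v_j)_+\big], \tag{3}
$$

$$
R_j(\pi)=\delta+r_j(\pi),\qquad B(\pi)=-\sum_{j\in J}\ln R_j(\pi).
$$

The minimum in (3) is attained at one of the values $v_j$. Thus $r_j$ is a minimum of finitely many linear functions with nonnegative coefficients. It is concave, nondecreasing, and positively homogeneous, and $0\le r_j\le1$ on $\Pi$. The function $B$ is convex and continuous.

A finite set $Y\subset P$ is said to *cover* $\pi\in\Pi$ if, for every $j\in J$ with $r_j(\pi)\ge\delta$, some $y\in Y$ satisfies

$$
y_j-\bar\pi_j\ge r_j(\pi)/4. \tag{4}
$$

*The model of the objective.* Each iteration builds a new model around a center $z\in P$, at which $\nabla f(z)$ is evaluated. To *probe* a point $y\in[0,1]^n$ means to evaluate $\nabla f$ at

$$
z+2^{-l}(y-z),\qquad l=0,\dots,\Lambda.
$$

These points are strictly feasible if $y\in P$. Let $I_l=[2^l\delta,2^{l+1}\delta)$ for $l\ge0$. The first time an evaluation point $x$ satisfies $x_j-z_j\in I_l$, we record the slope $d_{j,l}=e_j^\top\nabla f(x)$. It is not changed afterwards. The model is

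$$
S(y)=\sum_{j\in J}S_j\big((y_j-z_j)_+\big),
$$

where $S_j$ is continuous and piecewise linear, with $S_j(0)=0$ and

$$
S_j'(t)=\begin{cases}e_j^\top\nabla f(z),& 0\le t<2\delta,\\ d_{j,l},& t\in I_{l+1},\ l\ge0.\end{cases} \tag{5}
$$

A probe that reaches $I_l$ in direction $j$ also reaches $I_0,\dots,I_{l-1}$. Hence $S_j$ is known on an interval $[0,\rho_j]$. Here $\rho_j=2^{l+2}\delta$ if $l$ is the largest index recorded for $j$, and $\rho_j=2\delta$ if there is none. The radii $\rho_j$ never decrease during an iteration, and

$$
\rho_j>2(y_j-z_j)\quad\text{for all }j\in J,\text{ once }y\text{ has been probed.} \tag{6}
$$

**Algorithm 2.1** (Feasible barrier method)

Let $\pi^0$ minimize $B$ over $\Pi$. For $k=0,1,2,\dots$

**Step 1.** Set $z=\bar\pi^k$, $\Delta_k=n(7/8)^k$, and $\mu_k=\Delta_k/(64n)$. If $\Delta_k\le\varepsilon/2$, return $z$. Otherwise evaluate $\nabla f(z)$ and start a new model with center $z$.

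**Step 2.** Choose a set of minimum cardinality that covers $\pi^k$, and probe its points.

**Step 3.** Set $\sigma^0=\pi^k$ and $N=2200\,T\Lambda$. For $i=1,\dots,N$, let $\sigma^i$ solve

$$
\begin{aligned}
\min_{\sigma\in\Pi}\quad & H_k(\sigma)\stackrel{\rm def}{=}\tfrac14S(\bar\sigma)+\mu_kB\big(\tfrac34\pi^k+\tfrac14\sigma\big)\\
\text{s.t.}\quad&\bar\sigma_j-z_j\le\rho_j,\qquad j\in J,
\end{aligned} \tag{7}
$$

with the current radii, and then probe $\bar\sigma^i$.

**Step 4.** Set $\pi^{k+1}=\frac34\pi^k+\frac14\sigma^N$.

The vector $\pi^k$ is feasible for (7), and the constraints confine $\bar\sigma$ to the region where $S$ is known. Choosing $\pi^0$, choosing the covering set, and solving (7) require no evaluations.

In every iteration that does not stop, $\Delta_k>\varepsilon/2$ and therefore

$$
\delta\le2\mu_k. \tag{8}
$$

From Step 3 on, we also have

$$
\rho_j\ge R_j(\pi^k)/4,\qquad j\in J. \tag{9}
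$$

This follows from (4) and (6) if $r_j(\pi^k)\ge\delta$, and from $\rho_j\ge2\delta$ otherwise.

## 3 Analysis of the number of evaluations

Assumptions A1–A2 hold throughout this section. For the analysis, we complete the model when an iteration ends. Let

$$
\varphi_j(t)=f(z+te_j)-f(z)
$$

for those $t\ge0$ with $z+te_j\in[0,1]^n$. If a slope $d_{j,l}$ is needed in (5) and was never recorded, we take it to be a slope of $\varphi_j$ at $2^l\delta$. Then $S$ is one fixed function on $[0,1]^n$, and $H_k$ is one fixed function on $\Pi$. Both agree with all values used by the algorithm during that iteration.

**Lemma 3.1** *The function $S$ is convex, $|S|\le n$, and for all $y\in[0,1]^n$,*

$$
f\big(\tfrac34z+\tfrac14y\big)-f(z)-n\delta\ \le\ \tfrac14S(y)\ \le\ \tfrac14\big(f(y)-f(z)\big). \tag{10}
$$

*Proof* By separability, $d_{j,l}$ is a slope of $\varphi_j$ at a point of $I_l$. In each variable, the successive slopes of $S$ are therefore slopes of the corresponding term of $f$ at increasing points. This proves convexity. The slopes lie in $[-1,1]$, which gives $|S|\le n$.

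If $t\in I_{l+1}$, then $I_l\subset(t/4,t)$. Hence, almost everywhere,

$$
\varphi_j'(t/4)\le S_j'(t)\le\varphi_j'(t)\qquad\text{for }t\ge2\delta.
$$

For $t<2\delta$ the upper bound still holds, and the lower bound holds after subtracting $2$. Integration gives

$$
4\varphi_j(t/4)-4\delta\le S_j(t)\le\varphi_j(t).
$$

Set $t=y_j-z_j$ and sum over the at most $n$ indices for which this number is positive. □

The next lemma bounds the cost of Step 2. We use an inequality of Feige [9, Theorem 1]: if $X_1,\dots,X_q$ are independent nonnegative random variables with expectations at most $1$, then for every $\eta>0$,

$$
\Pr\Big[\sum_iX_i<\sum_i\mathbb EX_i+\eta\Big]\ge\min\Big\{\frac{\eta}{1+\eta},\frac1{13}\Big\}. \tag{11}
$$

**Lemma 3.2** *Every $\pi\in\Pi$ is covered by a set of at most $(\Lambda+1)\lceil26(T+1)\ln(4n)\rceil$ points.*

*Proof* Fix $j$ with $r_j=r_j(\pi)\ge\delta$. Draw $v$ according to $\pi$, and put $u=v_j-\bar\pi_j$ and $a(t)=\mathbb E(u-t)_+$. Then $u\le1$ and $\mathbb Eu=0$, so $\mathbb E(t-u)_+=t+a(t)$. Consequently,

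$$
r_j=\min_t\{t+(T+1)a(t)\}.
$$

The function $a$ is continuous and nonincreasing, and $a(0)>0$ since $r_j>0$. Thus there is a $\theta>0$ with $\theta=(T+1)a(\theta)$. It satisfies $\theta\ge r_j/2\ge\delta/2$.

Let $p_l=\Pr[u>2^l\theta]$, which vanishes for $l>\Lambda$. Splitting the integral $a(\theta)=\int_\theta^\infty\Pr[u>t]\,dt$ at the points $2^l\theta$ yields

$$
\sum_{l=0}^\Lambda2^lp_l\ge\frac{a(\theta)}\theta=\frac1{T+1}. \tag{12}
$$

Let $y\in P$ be the average of $q=2^l$ independent draws from $\pi$. We claim that

$$
\Pr[y_j-\bar\pi_j\ge\theta/2]\ge qp_l/26. \tag{13}
$$

This is clear for $q=1$. For $q\ge2$, let $u_1,\dots,u_q$ be the corresponding copies of $u$, and put $t=q\theta$. The variables $X_i=(t-u_i)_+/(t+a(t))$ are independent and nonnegative, with expectation $1$. Let $\mathcal E_i$ be the event

$$
u_i>t\quad\text{and}\quad\sum_{i'\ne i}X_{i'}<q-1+\tfrac1{12}.
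$$

By independence and (11), $\Pr[\mathcal E_i]\ge p_l/13$. On this event,

$$
\sum_{i'\ne i}u_{i'}\ge(q-1)t-\big(q-1+\tfrac1{12}\big)(t+a(t))\ge-\frac t{12}-qa(\theta)\ge-\frac t2,
$$

and so $y_j-\bar\pi_j\ge t/(2q)=\theta/2$.

Markov's inequality gives $p_l\le a(\theta)/((q-1)\theta)$. Hence $qp_l\le2/(T+1)\le1/13$. Since $\Pr[\mathcal E_i\cap\mathcal E_{i'}]\le p_l^2$ for $i\neq i'$,

$$
\Pr\Big[\bigcup_i\mathcal E_i\Big]\ge\frac{qp_l}{13}-\frac{(qp_l)^2}2\ge\frac{qp_l}{26}.
$$

This proves (13).

Now form $Y$ from $\lceil26(T+1)\ln(4n)\rceil$ independent averages of each size $2^l$, $l=0,\dots,\Lambda$. This construction does not depend on $j$. By (12) and (13), the probability that no point of $Y$ satisfies (4) for a given $j$ is at most $1/(4n)$. There are $2n$ indices, so $Y$ covers $\pi$ with probability at least $1/2$. □

We measure how far a point $x$ lies outside the box with center $\bar\pi$ and radii $R_j(\pi)$ by the *excess*

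$$
E_\pi(x)=\sum_{j\in J}\Big(\frac{x_j-\bar\pi_j}{R_j(\pi)}-1\Big)_+.
$$

Moving a little mass toward a point of large excess decreases the barrier. The factor $T$ in the following estimate is the source of the improvement over $\sqrt n$.

**Lemma 3.3** *Let $\pi,\sigma,\pi'\in\Pi$ and $0<t\le1/(2n)$. If $\pi'\ge(1-t)(\pi+\frac t4\sigma)$ componentwise, then*

$$
B(\pi')\le B(\pi)+4nt-\ln\Big(1+\frac{tT}4E_\pi(\bar\sigma)\Big). \tag{14}
$$

*Proof* Put $\kappa=tT/4\le1$, $r_j=r_j(\pi)$, and $R_j=R_j(\pi)$. For every $\theta$, the sum in (3) is at least $r_j$ and at least $\theta-\bar\pi_j$. It is thus at least $r_j+(\theta-\bar\pi_j-r_j)_+$.

By Jensen's inequality, the same sum with weights $t\sigma/4$ is at least $\kappa(\bar\sigma_j-\theta)_+$. Adding the two bounds and using $\kappa\le1$, we get

$$
r_j\big(\pi+\tfrac t4\sigma\big)\ge r_j+\kappa(\bar\sigma_j-\bar\pi_j-r_j)_+.
$$

Monotonicity and homogeneity now imply

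$$
R_j(\pi')\ge(1-t)R_j\Big[1+\kappa\Big(\frac{\bar\sigma_j-\bar\pi_j}{R_j}-1\Big)_+\Big].
$$

Take logarithms and sum over $J$. The result follows from $-\ln(1-t)\le2t$ and from $\prod_j(1+b_j)\ge1+\sum_jb_j$ for $b_j\ge0$. □

We call $\pi\in\Pi$ *$k$-centered* if

$$
f(\bar\pi)-f_*\le\Delta_k \tag{15}
$$

and

$$
E_\pi(x)\le2000\,n/T\quad\text{for all }x\in P\text{ with }f(x)-f_*\le\Delta_k. \tag{16}
$$

These conditions play the role of a neighborhood of the central path. We first show that approximate minimization of $H_k$ over all of $\Pi$ advances them by one iteration.

**Lemma 3.4** *Suppose that $\pi^k$ satisfies (15) and that iteration $k$ does not stop. If $\tau\in\Pi$ satisfies $H_k(\tau)\le\min_\Pi H_k+\mu_k$, then $\pi=\frac34\pi^k+\frac14\tau$ is $(k+1)$-centered.*

*Proof* Let $x\in P$, and choose $\sigma\in\Pi$ with $\bar\sigma=x$. For $0<t\le1/(2n)$, put $\tau_t=(1-t)\tau+t\sigma$. Since $\tau/4\le\pi$,

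$$
\tfrac34\pi^k+\tfrac14\tau_t=\pi-\tfrac t4\tau+\tfrac t4\sigma\ge(1-t)\big(\pi+\tfrac t4\sigma\big).
$$

The convexity of $S$ and Lemma 3.3 give

$$
-\mu_k\le H_k(\tau_t)-H_k(\tau)\le\frac t4\big(S(x)-S(\bar\tau)\big)+\mu_k\Big[4nt-\ln\Big(1+\frac{tT}4E_\pi(x)\Big)\Big].
$$

Apply the upper bound in (10) to $x$ and the lower bound to $\bar\tau$. With (8), we obtain

$$
\ln\Big(1+\frac{tT}4E_\pi(x)\Big)\le1+6nt+\frac t{\mu_k}\Big[\tfrac34f(z)+\tfrac14f(x)-f(\bar\pi)\Big]. \tag{17}
$$

First take $t=1/(2n)$ and let $x$ minimize $f$ over $P$. The left-hand side of (17) is nonnegative, so

$$
f(\bar\pi)-f_*\le\tfrac34\Delta_k+8n\mu_k=\Delta_{k+1}.
$$

Next take $t=1/(64n)$ and any $x\in P$ with $f(x)-f_*\le\Delta_{k+1}$. The bracket in (17) is at most $\Delta_k$, so the right-hand side is at most $2+6/64<2.1$. Therefore

$$
E_\pi(x)\le256\,(\exp(2.1)-1)\,n/T\le2000\,n/T.\qquad\square
$$

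It remains to show that Step 3 reaches this accuracy, although it sees only part of $H_k$.

**Lemma 3.5** *If $\pi^k$ is $k$-centered and iteration $k$ does not stop, then $H_k(\sigma^N)\le\min_\Pi H_k+\mu_k$.*

*Proof* Let $\sigma^*$ minimize $H_k$ over $\Pi$. Put $w=\frac34z+\frac14\bar\sigma^*$ and

$$
C=\{j\in J:\ w_j-z_j>2TR_j(\pi^k)\}.
$$

Lemma 3.4, applied to $\sigma^*$, gives $f(w)-f_*\le\Delta_{k+1}\le\Delta_k$. Hence (16) applies to $w$. Each $j\in C$ contributes at least $T$ to $E_{\pi^k}(w)$, and so

$$
|C|\le2000\,n/T^2\le2000\,T. \tag{18}
$$

Let $h_i=H_k(\sigma^i)-H_k(\sigma^*)$ and $\alpha=1/(64T)$. The sequence $h_i$ is nonincreasing because the radii do not decrease. Call step $i$ *productive* if $h_i\le(1-\alpha)h_{i-1}$. We consider the two kinds of steps separately.

*Steps that are not productive.* Let $\rho_j$ denote the radii used to compute $\sigma^i$, and put $\tau=(1-\alpha)\sigma^{i-1}+\alpha\sigma^*$. By convexity, $H_k(\tau)<H_k(\sigma^i)$. Every point other than $\sigma^i$ on the segment from $\sigma^i$ to $\tau$ thus has a smaller value than $\sigma^i$, and must be infeasible for (7). It follows that, for some $j$,

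$$
\bar\sigma^i_j-z_j=\rho_j<\bar\tau_j-z_j. \tag{19}
$$

We have $\bar\sigma_j^{i-1}-z_j\le\rho_j/2$, by (6) if $i>1$ and because $\bar\sigma^0=z$ if $i=1$. Thus (19) implies $\alpha(\bar\sigma^*_j-z_j)>\rho_j/2$. By (9),

$$
w_j-z_j=\tfrac14(\bar\sigma_j^*-z_j)>8T\rho_j\ge2TR_j(\pi^k),
$$

so $j\in C$.

The equality in (19) shows that $\rho_j\le1$. Together with (6), it also shows that probing $\bar\sigma^i$ more than doubles $\rho_j$. Since $\rho_j\ge2\delta$ from the start, this happens at most $\Lambda$ times for each $j$. By (18), at most $2000\,T\Lambda$ steps are not productive.

*Productive steps.* At least $200\,T\Lambda$ steps are therefore productive. From $|S|\le n$, $\delta\le R_j\le2$, and (8),

$$
\frac{h_0}{\mu_k}\le\frac n{2\mu_k}+2n\ln\frac2\delta\le\frac{5n}\delta\le\delta^{-2}=4^\Lambda.
$$

Consequently $h_N\le\exp(-200\Lambda/64)\,4^\Lambda\mu_k\le\mu_k$. □

We can now prove the main upper bound.

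**Theorem 3.1** *Let Assumptions A1–A2 hold, with $n\ge4$ and $\varepsilon\in(0,1)$. Algorithm 2.1 evaluates $\nabla f$ only at strictly feasible points. It returns a strictly feasible $\varepsilon$-solution of (1) after*

$$
O\big(n^{1/3}\log n\,\log^3(n/\varepsilon)\big)
$$

*evaluations. The implied constant is absolute.*

*Proof* All centers and probed points belong to $P$, which proves feasibility.

By A2, $f(\bar\pi^0)-f_*\le n=\Delta_0$. For $\sigma\in\Pi$, apply Lemma 3.3 with $\pi=\pi^0$, $\pi'=(1-t)\pi^0+t\sigma$, and $t=1/(64n)$. Since $B(\pi')\ge B(\pi^0)$, we obtain

$$
E_{\pi^0}(\bar\sigma)\le256\,(\exp(1/16)-1)\,n/T.
$$

Thus $\pi^0$ is $0$-centered. By Lemmas 3.4 and 3.5, every $\pi^k$ is $k$-centered. The stopping test and (2) show that the output is an $\varepsilon$-solution.

There are $O(\Lambda)$ iterations. Each makes $O(T\Lambda\log n)$ probes in Step 2, by Lemma 3.2, and $O(T\Lambda)$ probes in Step 3. A probe costs $\Lambda+1$ evaluations. □

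## 4 The partially feasible case

Following the suggestion in [20, Sect. 6], we now impose only some of the inequalities strictly. Consider

$$
\min\ f(x)\qquad\text{s.t.}\quad g(x)\le0,\qquad c_i(x)\le0,\quad i=1,\dots,m_c. \tag{20}
$$

The functions $c_i$, like $f$, are unknown and separable. An evaluation returns the values and gradients of $f$ and of all $c_i$ at one point. That point must satisfy $g(x)<0$, but may violate the other constraints.

**Theorem 4.1** *Let $g$ satisfy A1, and let $f,c_1,\dots,c_{m_c}$ be separable functions satisfying A2. Suppose that (20) is feasible, with optimal value $f_c$. Then $O(n^{1/3}\log n\,\log^3(n/\varepsilon))$ evaluations suffice to find a point $x$ with*

$$
g(x)<0,\qquad f(x)\le f_c+\varepsilon,\qquad c_i(x)\le\varepsilon\quad(i=1,\dots,m_c).
$$

*The bound is independent of $m_g$ and $m_c$.*

*Proof* Put $\lambda=(n+1)/\varepsilon$ and $c_0=0$, and define

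$$
F^i=\frac{f+\lambda c_i}{1+\lambda},\qquad F=\max_{0\le i\le m_c}F^i.
$$

Each $F^i$ satisfies A2. The same probes build a model $S^i$ for every $F^i$, with common radii. Let

$$
S(y)=\max_i\{F^i(z)+S^i(y)\}-F(z).
$$

This function is convex, is known within the radii, and satisfies $|S|\le n$ and $S(y)\le F(y)-F(z)$. Moreover, by (10),

$$
F^i\big(\tfrac34z+\tfrac14y\big)\le\tfrac34F^i(z)+\tfrac14\big(F^i(z)+S^i(y)\big)+n\delta\le F(z)+\tfrac14S(y)+n\delta.
$$

Hence Lemma 3.1 holds for $F$ and $S$. The only other property of the objective used in Sects. 2 and 3 is that it is $1$-Lipschitz in the $\ell_1$-norm, and $F$ has this property.

Run Algorithm 2.1 on $F$ with accuracy $\varepsilon/(1+\lambda)$. This changes $\Lambda$ by at most a constant factor. The output is strictly feasible for $g$ and satisfies

$$
f(x)+\lambda\max_{0\le i\le m_c}c_i(x)\le f_c+\varepsilon.
$$

The maximum is nonnegative and $f(x)\ge f_c-n$. Both remaining assertions follow. □

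## 5 Comparison with infeasible methods

We return to problem (1). Subsection 5.1 shows that few evaluations suffice when they only have to respect the simple bounds. Subsections 5.2 and 5.3 show that no feasible method can match this.

### 5.1 An infeasible method

**Theorem 5.1** *Under A1–A2, a strictly feasible $\varepsilon$-solution of (1) can be found with $O(\log^2(n/\varepsilon))$ evaluations at points of $[0,1]^n$.*

*Proof* Given $z\in P$, evaluate $\nabla f(z)$ and probe the two corners $(0,\dots,0)$ and $(1,\dots,1)$. By (6), $S$ is then known on all of $[0,1]^n$. Let $y$ minimize $S$ over $P$, and put $z^+=\frac34z+\frac14y$. Lemma 3.1 gives

$$
f(z^+)-f_*\le\tfrac34(f(z)-f_*)+n\delta.
$$

After $k$ repetitions the gap is at most $(3/4)^kn+4n\delta$, where $4n\delta\le\varepsilon/16$. By (2), $O(\Lambda)$ repetitions suffice. Each costs $2\Lambda+3$ evaluations. □

### 5.2 A matching lower bound for feasible methods

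In the lower bounds we give the method more power. It may be randomized and may evaluate anywhere in $\Omega$, including the boundary. An evaluation returns the value and all derivatives of every $f_j$ at $x_j$.

For $\gamma>0$, let $\psi_\gamma$ be a convex $C^\infty$ function with $\psi_\gamma(t)=0$ for $t\le2\gamma$ and $\psi_\gamma'(t)=1$ for $t\ge3\gamma$. Its slopes lie in $[0,1]$, and

$$
\psi_\gamma(t)\ge(t-3\gamma)_+. \tag{21}
$$

**Theorem 5.2** *There is a constant $c>0$ with the following property. For every sufficiently large $n$, there are a polytope $\Omega\subset[0,1]^n$ with nonempty interior and a finite family of $C^\infty$ objectives satisfying A2 such that every method making at most $cn^{1/3}/\log^2n$ evaluations in $\Omega$ has, on some member of the family, probability at most $1/4$ of returning a $(1/n)$-solution.*

*Proof* We choose the objective uniformly from the family and bound the success probability of a deterministic method. The randomized case follows by averaging over the method's random choices.

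*The polytope.* Given an integer $L\ge3$, let $p=\lceil\log_2(4L)\rceil$. Let $b$ be the least positive integer with $2^b\ge20L^2p^2b$, and put

$$
M=Lp^2b,\qquad \gamma=\frac1{10M}.
$$

There are $L$ *stages*, each consisting of $p$ *slots*. A *word* $\omega$ assigns a content $\omega_{s,i}\in\{0,1\}^{pb}$ to slot $i$ of stage $s$. With $\oplus$ denoting bitwise addition modulo $2$, define

$$
A_1=0,\qquad A_{s+1}=\omega_{s,1}\oplus\dots\oplus\omega_{s,p},\qquad s=1,\dots,L.
$$

Split $A_s$ into $p$ blocks of $b$ bits. The $i$th block $A_{s,i}$ is the *address* of slot $(s,i)$.

Introduce one variable for every tuple $(s,i,a,l,\beta)$, where $(s,i)$ is a slot, $a\in\{0,1\}^b$, $1\le l\le pb$, and $\beta\in\{0,1\}$. Let $v(\omega)$ be the zero-one vector whose entry is $1$ exactly when $a=A_{s,i}$ and $\beta$ is bit $l$ of $\omega_{s,i}$.

The number of variables is $2^{b+1}M=O(L^3\log^6L)$. We may therefore take $L$ of order $n^{1/3}/\log^2n$ and pad the vectors with zeros to length $n$. Note that $1/n\le\gamma$.

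Let $\Omega$ be the set of points of $[0,1]^n$ within $\ell_\infty$-distance $\gamma$ of the convex hull of all the vectors $v(\omega)$. This is a polytope with nonempty interior. For each $x\in\Omega$, fix a probability vector $\lambda(x)$ on words such that

$$
\Big\|x-\sum_{\omega'}\lambda_{\omega'}(x)v(\omega')\Big\|_\infty\le\gamma. \tag{22}
$$

*The objectives.* A variable $(s,i,a,l,\beta)$ is *penalized* by $\omega$ if $a=A_{s,i}$ and $\beta$ differs from bit $l$ of $\omega_{s,i}$. There are $M$ such variables. Let $f^\omega$ be the sum of $\psi_\gamma$ over them. Its minimum on $\Omega$ is $0$, attained at $v(\omega)$.

If $\omega'\ne\omega$, the two words have the same addresses in the first stage where their contents differ. Hence $v(\omega')$ has a $1$ in a variable penalized by $\omega$. If $f^\omega(x)\le\gamma$, then (21) shows that every penalized component of $x$ is at most $4\gamma$. By (22),

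$$
1-\lambda_\omega(x)\le5\gamma M=\tfrac12. \tag{23}
$$

*A guessing game.* Say that $x$ *guesses* address $a$ for slot $(s,i)$ if the words having that address in that slot carry total weight at least $\gamma$ under $\lambda(x)$. A point guesses at most $10M$ addresses per slot. A slot is *opened* when its true address is first guessed, and a stage is *completed* when all its slots have been opened.

If $x$ does not guess the true address of a slot, then the penalized components of that slot are less than $2\gamma$, by (22). Their terms vanish there with all derivatives. Thus the answer to an evaluation can be reconstructed if the method is told which slots have been opened, together with their addresses and contents.

Count each evaluation and the output as one round of this game. By (23), a successful output completes every stage. It is enough to show that, in a game of at most $L-1$ rounds, the probability that some stage $s$ is completed before round $s$ is at most $1/4$.

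For a uniform word, $A_2,\dots,A_{L+1}$ are independent and uniform. Given these vectors, the contents of different stages are independent, and those of stage $s$ are uniform subject to having sum $A_{s+1}$. We may therefore generate the game as follows. The first $p-1$ slots opened in stage $s$, with ties broken by index, receive independent uniform contents drawn in advance. The last one receives the content that makes the sum equal to $A_{s+1}$.

Fix $s\ge2$. Consider the modified game in which the last slot opened in stage $s-1$ receives content $0$ instead. The method makes no further guesses if it meets a history on which it is undefined. In this game, $A_s$ affects the answers only through the guesses for stage $s$.

Fix all other random quantities. Each slot receives a list of at most $10ML$ guesses in total. If stage $s$ is completed, the positions of the first correct guesses in its $p$ lists allow us to replay the game, and so they determine $A_s$. Thus at most $(10ML)^p$ values of $A_s$ lead to completion. The probability of completing stage $s$ in the modified game is at most

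$$
(10ML/2^b)^p\le2^{-p}.
$$

Return to the original game. Let $t$ be the first round in which some stage $s>t$ is completed, if there is such a round. Stage $s-1$ was not completed before round $t$, by the choice of $t$. The guesses through round $t$ therefore coincide with those of the modified game for $s$, and stage $s$ is completed in that game too.

Summing over $s$, the probability that such a round exists is at most $L2^{-p}\le1/4$. A method using at most $L-2$ evaluations thus succeeds with probability at most $1/4$. □

### 5.3 A lower bound with few linear inequalities

We have not bounded the number of facets of the preceding polytope. A gap of polynomial size is already present for network flows.

**Theorem 5.3** *There is a constant $c>0$ with the following property. For every sufficiently large $n$, there are a polytope $\Omega\subset[0,1]^n$ with nonempty interior, defined by at most $2n$ linear inequalities, and a finite family of $C^\infty$ objectives satisfying A2 such that every method making at most $cn^{1/4}/\log n$ evaluations in $\Omega$ has, on some member of the family, probability at most $1/4$ of returning a $(1/4)$-solution.*

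*Proof* Given an integer $D$, put $b=\lceil\log_2(24D^3)\rceil$ and $\gamma=1/(12D)$. The nodes of level $l=0,\dots,D$ are the binary strings of length $\min\{l,b\}$. Each node of level $l<D$ has two outgoing arcs, labeled $0$ and $1$. An arc appends its label to the string and drops the first bit if the length then exceeds $b$.

The variables are nonnegative arc flows. We require the outflow of the root to be at most $1$, and outflow to be at most inflow at levels $1,\dots,D-1$. The total flow leaving any level is then at most $1$. Giving flow $3^{-l-1}$ to every arc leaving level $l$ satisfies all inequalities strictly.

There are $O(D^4)$ arcs. We take $D$ of order $n^{1/4}$ and pad with variables restricted to $[0,1]$. This uses at most $2n$ inequalities.

A string $\xi\in\{0,1\}^D$ determines a path from the root. At each of its nodes below level $D$, call the unused outgoing arc an *exit*. Define

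$$
f^\xi(x)=\sum_{a\text{ an exit}}\psi_\gamma(x_a)-\sum_{a\text{ entering level }D}x_a.
$$

Its minimum is $-1$. By induction on the level, the total flow on arcs that enter level $D$ and are not on the path is at most the total flow on the exits. Let $u$ be the flow on the last arc of the path. By (21),

$$
f^\xi(x)\ge-u-3\gamma D=-u-\tfrac14.
$$

A $(1/4)$-solution therefore has $u\ge1/2$.

Say that $x$ *touches* a node if the outflow of that node is at least $2\gamma$. A feasible point touches at most $6D$ nodes per level. A $(1/4)$-solution touches the path node of level $D-1$.

Let $\xi$ be uniform, and consider a deterministic method that generates at most $(D-1)/b$ points, including its output. In an auxiliary run, answer its $t$th evaluation after deleting the terms $\psi_\gamma$ of all exits leaving levels $l\ge tb$. Stop this run if the method becomes undefined.

The $t$th point of the auxiliary run depends only on the first $(t-1)b$ bits of $\xi$. The path node of any level $l\ge tb$ is uniform among $2^b$ nodes and independent of those bits. Hence the probability that, for some $t$, the $t$th point touches a path node of level at least $tb$ is at most

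$$
D\cdot D\cdot6D/2^b\le1/4.
$$

Outside this event, the deleted terms contribute nothing to the answers, so the auxiliary and true runs coincide. Their output does not touch the path node of level $D-1$ and is not a $(1/4)$-solution. Averaging extends the conclusion to randomized methods. □

## 6 Concluding remarks

For separable convex objectives, known convex constraints, and accuracies $\varepsilon=n^{-q}$ with fixed $q\ge1$, the worst-case cost of the best feasible method is $n^{1/3}$ evaluations, up to logarithmic factors. The cost of the best infeasible method is polylogarithmic.

The lower bounds apply to the feasible primal-dual method of [20], whatever its barrier parameters, step lengths, or globalization strategy. They use only linear constraints, which belong to the favorable concave case of that paper. They concern the whole run and do not conflict with fast local convergence. Note also that Theorem 5.1 is about a different algorithm from the classical infeasible Newton method.

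Our results count evaluations and not arithmetic operations. The subproblems (7) have $|V|$ variables. For a polytope given by its vertices, one can take $V$ to be those vertices moved slightly inward. For a general feasible set, $V$ may be exponentially large. We do not know whether the exponent $1/3$ can be attained with polynomial work when the constraints are given as linear inequalities.

Three other questions remain open. With $O(n)$ linear inequalities, we place the optimal exponent only between $1/4$ and $1/3$. The model (5) relies on univariate terms, so partially separable objectives need a further idea. Finally, the inequalities imposed strictly are assumed to be known; unknown constraints are covered only in the sense of Sect. 4.
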